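# Sharp rates for gradient compression in $\ell_p$ geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits per stochastic gradient are needed to keep the convergence rate of uncompressed convex optimization in $\ell_p^d$? Mayekar and Tyagi answered this question for $p=2$ and $p=\infty$, and left a gap of up to $\log d$ elsewhere. We close the gap for every $p$, up to absolute constants.

For $p\ge2$ the answer is $\min\{p,\log d\}\,d^{2/p}$ bits. For $p\le2$, with $q$ the conjugate exponent, it is $d$ bits if the compressor is fixed in advance, and $d/\min\{q,\log d\}$ bits if the compressor may depend on the query point. We also determine the rate under smaller budgets. There, for $2<p<\infty$, we improve the known upper bounds by a power of $d$.

Our compressors build on two ideas from Horváth's thesis on federated learning: splitting a vector into a biased approximation and its error, and sampling parts of a message according to their importance.

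## 1 Introduction

### 1.1 Optimization problem

We study
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is convex and $\mathcal X$ is a closed convex set with $0\in\mathcal X\subseteq B_p$. Here $B_p$ is the unit ball of $\ell_p^d$, and $1/p+1/q=1$. At a query point $x$, a worker draws a stochastic gradient $g$ with $\mathbf E g\in\partial f(x)$ and $\|g\|_q\le1$. Other diameters and gradient bounds follow by scaling.

**Definition 1.1 ($r$-bit protocol).** The server and the worker share a random seed. In round $t=1,\dots,T$, the server chooses a query $x_t$. The worker draws a fresh gradient $g_t$ and sends $r$ bits computed from it by a randomized encoder. The worker keeps no earlier gradients. Finally, the server outputs $\hat x\in\mathcal X$.

The protocol is *adaptive* if the encoder may depend on the seed and on earlier messages. It is *oblivious* if the encoder depends only on the seed and on $t$. In both cases the queries may depend on the past.

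Let $\mathcal E_{\rm ad}$ and $\mathcal E_{\rm ob}$ be the minimax values of $\mathbf Ef(\hat x)-\min_{\mathcal X}f$ in the two models, for the worst domain $\mathcal X$. Let $\mathcal E_\infty$ be the value without compression. Then $\mathcal E_\infty\le\mathcal E_{\rm ad}\le\mathcal E_{\rm ob}\le1$, where the last bound comes from outputting $0$.

Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and
$$\bar p=\min\{p,\log_2 4d\},\qquad \bar q=\min\{q,\log_2 4d\},\qquad n=\lfloor\log_2d\rfloor+1,\qquad r_0=2n+4 .$$

### 1.2 The precision of a gradient

The uncompressed rates are classical [7, 8], and our proofs recover them:
$$\mathcal E_\infty\asymp\min\{T^{-1/p},\,d^{1/2-1/p}T^{-1/2}\}\quad(p\ge2),\qquad \mathcal E_\infty\asymp\min\{1,\sqrt{\bar q/T}\}\quad(p\le2).\tag2$$
The *precision* is the least $r$ for which the error stays within a constant factor of $\mathcal E_\infty$ for large $T$. Our aim is to find the precision, and the rate when fewer bits are available.

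## 2 Related work

### 2.1 Limits of gradient compression

Quantized gradient methods [4, 5] and their lower bounds [6] have mostly been studied in Euclidean geometry. Mayekar and Tyagi [2] posed the precision problem in $\ell_p$ for oblivious compressors. Their bounds match for $p=2$ and $p=\infty$, and differ by up to $\log d$ in general.

Acharya, Canonne, Mayekar and Tyagi [3] extended the lower bounds to adaptive protocols. For $p\ge2$ they showed that $r$ bits inflate the squared error by a factor of at least order $\max\{d^{2/p}/r,\ d/2^r\}$. Matching schemes were known for $p=2$ and $p=\infty$. For general Lipschitz convex functions, their results leave room for adaptivity to help by a logarithmic factor.

### 2.2 Compression and sampling in federated learning

We use three constructions from Horváth's thesis [1].

- The *induced compressor* [9] removes the bias of a map $\mathcal C_1$ by adding an unbiased compression of the error $g-\mathcal C_1(g)$.
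- *Optimal client sampling* [11] keeps each summand with probability proportional to its importance, capped at one.
- *Natural dithering* [10] uses quantization levels that are powers of two.

With our budgets, even $\mathcal C_1(g)$ is too long to send. We therefore compress both parts of the induced compressor, each by a method suited to its shape.

### 2.3 Other tools

Rejection sampling with a shared seed comes from [12, 13], and our sign compressor is a variant of a mechanism in [14]. The two separable potentials are versions of those in [15, 16].

The information bound follows the method of [17, 18]. A logarithmic gap between interactive and noninteractive protocols was shown for sparse mean estimation in [19]. Our oblivious lower bound uses a similar sparse instance.

## 3 Contributions

### 3.1 The precision for every $p$

Table 1 summarizes the result. For $p\approx\sqrt{\log d}$, neither of the earlier bounds is tight.

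| Geometry | Known lower bound [2, 3] | Known upper bound [2] | This paper |
|---|---|---|---|
| $p\ge2$, either model | $d^{2/p}+\log d$ | $d^{2/p}\log(2d^{1-2/p})$ | $\Theta(\bar p\,d^{2/p})$ |
| $p\le2$, oblivious | $d/\bar q$ | about $d$ | $\Theta(d)$ |
| $p\le2$, adaptive | $d/\bar q$ | about $d$ | $\Theta(d/\bar q)$ |

*Table 1: Bits per gradient needed to retain the rate (2).*

### 3.2 Rates under smaller budgets

Theorems 6.1 and 6.2 give the rate as a function of $r$. For example, take $p=4$, $r=\frac12\log_2d$ and large $T$. The known schemes for $p=2$ and $p=\infty$ give squared error of order $d^{3/2}/(T\log d)$ at best. We show that the optimal value is $\Theta(d/T)$.

### 3.3 The value of adaptivity

For $p\le2$, adaptivity reduces the precision by a factor of order $\bar q$. For $p\ge2$ it changes the precision by at most a constant factor. Our adaptive worker needs only the current query point.

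### 3.4 Symmetric gradient sets

On Euclidean domains, one compressor is optimal for every set of gradients that is invariant under permutations and sign changes (Theorem 6.3).

## 4 Sorted dithering for $p\ge2$

### 4.1 Sending one atom

Naming a coordinate normally costs $\log_2d$ bits. With a shared seed, naming a random one out of $s$ relevant coordinates costs only about $\log_2(d/s)$ bits. We need a version of this fact with fixed length and no bias.

**Lemma 4.1.** Let $\nu$ be a probability distribution on a countable set, known to both parties. Let $Q$ be a measure known to the worker, with total mass at most $1/2$ and $Q\le N\nu/2$. Using one of $N+1$ messages, the worker can make the server output each element $c$ with probability exactly $Q(c)$, and nothing otherwise.

### 4.2 Choosing a scale

Let $g^\downarrow_1\ge\dots\ge g^\downarrow_d$ be the sorted magnitudes of $g$. For $j=0,\dots,n-1$, let the block $g^{(j)}$ keep the coordinates whose rank lies in $[2^j,2^{j+1})$. Define
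$$\tau_j=g^\downarrow_{2^j},\qquad b_j=n-j+2,\qquad M(g)=\sum_{j=0}^{n-1}2^j\tau_j\sqrt{b_j}.$$
An atom from block $j$ costs $b_j$ bits. We sample a block in proportion to its size times the square root of this cost. The quantity $M(g)$ is a dyadic form of the sorted $\ell_1$ norm of [20].

**Algorithm 1 (one packet of sorted dithering).** The input is $g$ with $M(g)\le M$, and an integer $3\le\ell\le n+2$. Block $j$ is *eligible* if $b_j\le\ell$.

1. The worker picks at most one eligible block, taking $j$ with probability $2^j\tau_j\sqrt{b_j}/M$. It announces the choice in $\ell$ bits. If no block is picked, the server outputs $0$.
2. The worker sends $\lfloor\ell/b_j\rfloor$ independent atoms. Each equals $\operatorname{sign}(g_i)e_i$ with probability $|g_i^{(j)}|/(2^{j+1}\tau_j)$, and $0$ otherwise. It uses Lemma 4.1 with $\nu$ uniform on $\{\pm e_i\}$ and $N=2^{b_j-1}$.
3. The server outputs $2M/\sqrt{b_j}$ times the average of the atoms.

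**Theorem 4.2.** A packet uses at most $2\ell$ bits. Its mean is the sum of the eligible blocks, and its second moment in $\ell_2$ is at most $5M^2/\ell$.

Consequently, for $r\ge r_0$ there is an oblivious $r$-bit compressor $\mathcal C$ such that, whenever $M(g)\le M$,
$$\mathbf E\,\mathcal C(g)=g,\qquad \mathbf E\|\mathcal C(g)-g\|_2^2\le 20M^2/r .$$
For $p\ge2$, every $g\in B_q$ satisfies $M(g)\le8d^{1/p}\sqrt{\bar p}$.

### 4.3 Very few bits

When $r<r_0$, the largest coordinates lie in ineligible blocks. We separate them with a Top-$k$ operator and send them as a single atom with natural dithering levels. A packet handles the error of Top-$k$.

Put $\kappa_p=p/(p-2)$ for $2<p<\infty$, and $\kappa_2=\kappa_\infty=1$.

**Theorem 4.3.** For $p\ge2$ and $1\le r<r_0$, there is an oblivious unbiased $r$-bit compressor on $B_q$ with
$$\mathbf E\|\mathcal C(g)\|_2^2\lesssim \frac{\bar p\,d^{2/p}}r+\frac{\kappa_p\,d}{2^r}.$$

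## 5 An induced compressor for $p\le2$

Here the biased map is clipping. Assume for now that $2\le q\le\log_24d$, and put
$$\lambda=2d^{-1/q},\qquad\delta=d^{-1/p},\qquad y_i=|x_i|+\delta,$$
where $x$ is the query. Hölder's inequality gives $\|y\|_1\le2d\delta=4/\lambda$.

Let $c$ be $g$ clipped coordinatewise to $[-\lambda,\lambda]$, and let $h=g-c$. Then
$$\|h\|_2^2\le\sum_{|g_i|>\lambda}g_i^2\le\lambda^{2-q}=2^{2-q}d^{1-2/q}=:\rho^2.\tag3$$
Because of the factor $2^{-q}$, we can afford to lose any power of $q$ when compressing $h$. The clipped part lies in a cube, so one bit per sampled coordinate suffices for it.

**Algorithm 2 (induced compressor with coordinate sampling).** Set
$$\pi_i=\min\{1,\,r\lambda y_i/4\}\ \text{ (adaptive version)},\qquad \pi_i=\min\{1,\,r/d\}\ \text{ (oblivious version)}.$$
Toss a shared fair coin.

1. On heads, use the seed to draw a set $S$ with $\Pr(i\in S)=\pi_i$ and $|S|\le r$. For each $i\in S$, the worker sends a random sign $\varepsilon_i$ with mean $c_i/\lambda$. The server outputs $2\lambda\sum_{i\in S}\varepsilon_ie_i/\pi_i$.
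2. On tails, the worker sends $h$ with the sign compressor of Lemma A.3, using radius $\rho$. The server outputs twice the result.

The set $S$ is drawn by systematic sampling [21]. Lay half-open intervals of lengths $\pi_i$ end to end inside $[0,r)$, which is possible because $\sum_i\pi_i\le r$. Keep those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.

The output of Algorithm 2 has mean $c+h=g$.

## 6 Convergence guarantees

All upper bounds are attained by mirror descent with the compressors above. All lower bounds use linear objectives.

**Theorem 6.1.** Let $2\le p\le\infty$.

(i) If $r\ge r_0$, then for every $T$,
$$\mathcal E_{\rm ad}\asymp\mathcal E_{\rm ob}\asymp\min\{T^{-1/p},\,d^{1/2-1/p}T^{-1/2}\}+\min\Big\{1,\sqrt{\frac{d\bar p}{rT}}\Big\}.$$
The lower bound holds for every $r\ge1$.

(ii) If $r<r_0$ and $T\ge d^22^{-r}$, put $V=d\bar p/r+d^{2-2/p}2^{-r}$. Then
$$\min\{1,\sqrt{V/T}\}\lesssim\mathcal E_{\rm ad}\le\mathcal E_{\rm ob}\lesssim\sqrt{\kappa_p}\,\min\{1,\sqrt{V/T}\}.$$

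**Interpretation.** For large $T$, the two terms in (i) balance at $r=\bar p\,d^{2/p}$. This value is $\gtrsim r_0$, because $p\,d^{2/p}\ge p+2\ln d$. This gives the first row of Table 1.

Part (ii) is tight for every fixed $p$, and uniformly over $p\ge3$. While the second term of $V$ dominates, each additional bit halves the number of rounds needed.

**Theorem 6.2.** Let $1\le p\le2$. For all $r$ and $T$,
$$\mathcal E_{\rm ad}\asymp\min\Big\{1,\sqrt{\frac{\bar q+d/r}{T}}\Big\},\qquad \mathcal E_{\rm ob}\asymp\min\Big\{1,\sqrt{\frac{\bar q\,(1+d/r)}{T}}\Big\}.$$

**Interpretation.** With adaptivity, the cost $\bar q$ of the geometry and the cost $d/r$ of compression add. Without it, they multiply. This gives the last two rows of Table 1.

**Theorem 6.3.** Let $K\subset\mathbb R^d$ be compact and invariant under permutations and sign changes. Consider (1) with $\mathcal X\subseteq B_2$ and gradients in $K$. If $r\ge r_0$ and $T\ge d$, then in both models the minimax error is
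$$\asymp\frac1{\sqrt T}\Big(\max_{g\in K}\|g\|_2+\frac{\max_{g\in K}M(g)}{\sqrt r}\Big).$$

## 7 Concluding remarks

### 7.1 Summary

We determined the precision in every $\ell_p$ geometry, for oblivious and adaptive protocols, up to absolute constants. Splitting the gradient and sampling its parts by importance attains the optimum in each case.

### 7.2 Future work

Two cases with $p>2$ and $r<r_0$ remain open. We have not determined the correct constant as $p$ decreases to $2$, nor the rate for $T<d^22^{-r}$. Our lower bounds do not apply to workers that store earlier gradients.

## Appendix A: Technicalities

We use three standard facts. The first two follow from [22], and the third is in [23].

- **(F1)** For $1<p\le2$, the function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$.
- **(F2)** For $2\le q<\infty$ and independent centered vectors $\xi_l$, we have $\mathbf E\|\sum_l\xi_l\|_q^2\le(q-1)\sum_l\mathbf E\|\xi_l\|_q^2$.
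- **(F3)** A binomial variable $N$ satisfies $\Pr(N\ge\lfloor\mathbf EN\rfloor)\ge1/2$.

### A.1 Mirror descent with two potentials

A *potential* is a differentiable convex function $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. Write $D_\psi$ for its Bregman divergence. Given iterates $x_t$ and random vectors $w_t$, define
$$S_\psi(w,x)=\sup_z\{\langle w,x-z\rangle-D_\psi(z,x)\},\qquad \operatorname{cost}(\psi,w)=\frac{\sup_{\mathcal X}\psi}T+\max_t\mathbf ES_\psi(w_t,x_t).$$

**Lemma A.1.** Let $\psi=\psi_1+\psi_2$ be a sum of potentials. Start at $x_1=0$, and let $x_{t+1}$ minimize $\langle\hat g_t,z\rangle+D_\psi(z,x_t)$ over $z\in\mathcal X$. Suppose that $\hat g_t=u_t+v_t$ has conditional mean in $\partial f(x_t)$. Then the average $\hat x$ of $x_1,\dots,x_T$ satisfies
$$\mathbf Ef(\hat x)-\min_{\mathcal X}f\le\operatorname{cost}(\psi_1,u)+\operatorname{cost}(\psi_2,v).$$

*Proof.* Let $x^\star$ be a minimizer. The optimality condition for $x_{t+1}$ gives
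$$\langle\hat g_t,x_t-x^\star\rangle\le D_\psi(x^\star,x_t)-D_\psi(x^\star,x_{t+1})+\big[\langle\hat g_t,x_t-x_{t+1}\rangle-D_\psi(x_{t+1},x_t)\big].$$
The bracket is at most $S_{\psi_1}(u_t,x_t)+S_{\psi_2}(v_t,x_t)$. Sum over $t$, take expectations and use convexity. ∎

**Lemma A.2.** In cases (a)–(c) there is a potential with the stated cost.

(a) If $\mathcal X\subseteq RB_2$ and $\mathbf E\|w_t\|_2^2\le\sigma^2$, the cost is at most $R\sigma/\sqrt T$.

(b) If $2\le p<\infty$, $\mathcal X\subseteq B_p$ and $\|w_t\|_q\le1$, the cost is at most $2T^{-1/p}$.

(c) If $1<p\le2$, $\mathcal X\subseteq B_p$ and $\mathbf E\|w_t\|_q^2\le\sigma^2$, the cost is at most $\sigma\sqrt{q/T}$.

(d) For $a\in\{1,3/2\}$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=(|s|+\delta)^{-a}$. Let $\psi(x)=\eta^{-1}\sum_i\phi(x_i)$ and $y_i=|x_i|+\delta$. If $\eta|w_i|y_i^{a-1}\le1/3$ for all $i$, then
$$S_\psi(w,x)\le\tfrac32\eta\sum_iw_i^2y_i^a .$$

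*Proof.* For (a), take $\psi=\|x\|_2^2/(2\eta)$, so that $S_\psi=\eta\|w\|_2^2/2$. For (c), take $\psi=\|x\|_p^2/(2\eta)$, so that $S_\psi\le\eta(q-1)\|w\|_q^2/2$ by (F1). In both cases, optimize $\eta$.

For (b), take $\psi=T^{1/q}\|x\|_p^p/p$. Integrating the scalar inequality
$$(|z|^{p-2}z-|x|^{p-2}x)(z-x)\ge2^{2-p}|z-x|^p$$
gives $D_\psi(z,x)\ge2^{2-p}T^{1/q}\|z-x\|_p^p/p$. By Young's inequality,
$$S_\psi\le(2^{2-p}T^{1/q})^{1-q}/q\le2T^{-1/p}/q.$$
Also $\sup_{\mathcal X}\psi/T\le T^{-1/p}/p$.

For (d), work in one coordinate and put $t=|z-x|$. Then
$$D_\phi(z,x)\ge H(t):=\int_0^t(t-s)(y+s)^{-a}\,ds .$$
On $[0,y]$ we have $H''\ge y^{-a}/3$, so $H'(y)\ge y^{1-a}/3\ge\eta|w|$. The concave function $\eta|w|t-H(t)$ is therefore maximized in $[0,y]$. There it is at most $\eta|w|t-t^2y^{-a}/6\le\frac32\eta^2w^2y^a$. Divide by $\eta$ and sum over coordinates. ∎

### A.2 The sign compressor

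**Lemma A.3.** There is an oblivious unbiased $r$-bit compressor on $\rho B_2$ whose output $\hat h$ satisfies, for $2\le q<\infty$,
$$\mathbf E\|\hat h-h\|_q^2\le8q^2\rho^2d^{2/q}/r .$$

*Proof.* For each bit, the seed provides $G\sim N(0,I_d)$. The worker draws a random unit vector $\omega=\pm h/\|h\|_2$ with mean $h/\rho$. If $h=0$, it takes $\omega=\pm e_1$ with a fair sign. It sends the sign of $\langle G,\omega\rangle$.

The server forms $Z=\rho\,\operatorname{sign}\langle G,\omega\rangle\,G/\mathbf E|G_1|$, which has mean $h$. Since $(\mathbf E|G_1|^q)^{1/q}\le\sqrt q$ and $(\mathbf E|G_1|)^2\ge1/2$, we have $\mathbf E\|Z\|_q^2\le2\rho^2qd^{2/q}$. Hence $\mathbf E\|Z-h\|_q^2\le8\rho^2qd^{2/q}$. Average $r$ independent copies and apply (F2). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

The seed provides $N$ independent candidates from $\nu$. The worker accepts a candidate $c$ with probability $2Q(c)/(N\nu(c))\le1$, independently across candidates. Each candidate is accepted with overall probability $\alpha\le1/N$.

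The probability that a first accepted candidate exists and equals $c$ is $2\beta Q(c)$, where
$$\beta=\frac1N\sum_{l=0}^{N-1}(1-\alpha)^l\ge1-\frac{\alpha(N-1)}2\ge\frac12 .$$
The worker keeps this candidate with probability $1/(2\beta)$ and sends its index. In all other cases it sends $0$. ∎

### B.2 Proof of Theorem 4.2

**Message length.** The measure in Step 2 has mass at most $1/2$. Each of its values is at most $2^{-j-1}\le N/(4d)$, because $N=2^{n-j+1}$ and $d<2^n$. So Lemma 4.1 applies, and an atom takes $b_j$ bits. There are at most $\ell-2$ eligible blocks, so the choice in Step 1 fits in $\ell$ bits.

**Mean.** An atom from block $j$ has mean $g^{(j)}/(2^{j+1}\tau_j)$. Multiplying by $2M/\sqrt{b_j}$ and by the probability of choosing $j$ gives $g^{(j)}$.

**Second moment.** An atom has second moment at most $1/2$, and its mean has squared norm at most $2^{-j-2}$. At least $\ell/(2b_j)$ atoms are averaged. Given $j$, the second moment of the packet is therefore at most
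$$\frac{4M^2}{b_j}\Big(\frac{b_j}\ell+2^{-j-2}\Big)=\frac{4M^2}\ell+\frac{M^2}{2^jb_j}\le\frac{5M^2}\ell .$$
The last step holds because $2^jb_j$ is nondecreasing in $j$ and $b_0=n+2\ge\ell$.

**Averaging.** For $r\ge r_0$, take $\ell=n+2$, so that every block is eligible. Averaging $\lfloor r/r_0\rfloor\ge r/(4\ell)$ independent packets gives variance at most $20M^2/r$.

**The bound on $M(g)$.** By monotonicity, $\sum_j2^j\tau_j^q\le2\|g\|_q^q\le2$. Hölder's inequality then gives
$$M(g)\le2^{1/q}\Big(2^{n+2}\sum_{b=3}^{n+2}2^{-b}b^{p/2}\Big)^{1/p}.$$
Use either $b\le n+2$ or $b^{p/2}\le p^{p/2}2^{b/2}$. Since $2^{n+2}\le8d$, we obtain
$$M(g)\le2(10d)^{1/p}\sqrt{\min\{p,n+2\}}\le8d^{1/p}\sqrt{\bar p}.$$
For $p=\infty$, we have $M(g)\le2\sqrt{n+2}$ directly. ∎

### B.3 Proof of Theorem 4.3

For $p=2$, use Lemma A.3 with $\rho=1$. The second moment is $\lesssim1+d/r\lesssim d/r$.

Now let $p>2$, and put $\ell=\lfloor r/2\rfloor$. Let $h$ be the sum of the blocks with $b_j>\ell$. It has fewer than $2^{n+2-\ell}$ nonzero coordinates, so
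$$\|h\|_1\le\Lambda:=2^{(n+2-\ell)/p}.$$
Since $r<r_0\le3\log_24d$,
$$\Lambda^2\lesssim d^{2/p}2^{-r/p}\le d^{2/p}\min\{1,p/r\}\le3\bar p\,d^{2/p}/r.\tag4$$

We send $h$ as one atom. Put $\gamma=2-q\in(0,1]$ and $N=2^r-1$. For integers $k\ge0$, define
$$\nu_k=(1-2^{-\gamma})2^{-\gamma k},\qquad\lambda_k=2\Lambda+\frac{4d\,2^{-k}}{N\nu_k}.$$
The atoms are the pairs $(\pm e_i,k)$, with $\nu(\pm e_i,k)=\nu_k/(2d)$. The server decodes such a pair as $\pm\lambda_ke_i$.

For $h_i\ne0$, choose $k(i)$ with $2^{-k(i)-1}<|h_i|\le2^{-k(i)}$, and set
$$Q(\operatorname{sign}(h_i)e_i,\,k(i))=|h_i|/\lambda_{k(i)}.$$
The first term of $\lambda_k$ makes the mass of $Q$ at most $1/2$. The second makes $Q\le N\nu/2$. Lemma 4.1 thus gives an $r$-bit estimate with mean $h$.

We have $2^{-k(i)(1-\gamma)}\le2|h_i|^{q-1}$, so its second moment is
$$\sum_i|h_i|\lambda_{k(i)}\le2\Lambda^2+\frac{8d\,\|h\|_q^q}{N(1-2^{-\gamma})}\le2\Lambda^2+32\kappa_pd\,2^{-r}.$$
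Here we used $1-2^{-\gamma}\ge\gamma/2$ and $1/\gamma\le\kappa_p$.

If $\ell<3$, then $h=g$, and (4) finishes the proof. Otherwise, a packet estimates $g-h$ without bias, with second moment $\lesssim\bar p\,d^{2/p}/r$. A shared fair coin selects one of the two estimates, and the server doubles it. The result is unbiased, and (4) gives the claimed bound. ∎

## Appendix C: Proofs of the upper bounds

### C.1 Theorems 6.1 and 6.3

For $p\ge2$ we have $\mathcal X\subseteq d^{1/2-1/p}B_2$ and $B_q\subseteq B_2$.

For Theorem 6.1(i), use the compressor of Theorem 4.2. Apply Lemma A.1 with $u_t=g_t$ and $v_t=\mathcal C(g_t)-g_t$. By Lemma A.2(a), the cost of $v$ is $\lesssim\sqrt{d\bar p/(rT)}$. The cost of $u$ is at most $d^{1/2-1/p}/\sqrt T$ by Lemma A.2(a), and at most $2T^{-1/p}$ by Lemma A.2(b). We use the better potential. For $p=\infty$, the bound $T^{-1/p}=1$ is trivial.

Theorem 6.1(ii) follows from Theorem 4.3 and Lemma A.2(a). Theorem 6.3 follows from Theorem 4.2 and Lemma A.2(a), with $M=\max_KM(g)$. ∎

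### C.2 Theorem 6.2

If $q>\log_24d$, then $\|g\|_{\bar q}\le2$, and $B_p$ lies in the unit ball of the exponent conjugate to $\bar q$. At the cost of a factor of two, we may therefore assume $q=\bar q$.

Run Algorithm 2 and write its output as $u+v$, as follows.

- In the oblivious version, $u$ is the output on tails and $v$ is the output on heads.
- In the adaptive version, we also move the coordinates with $\pi_i=1$ from $v$ to $u$. Their contribution has $\ell_q$ norm at most $2\lambda d^{1/q}=4$.

**The cost of $u$.** By (3) and Lemma A.3,
$$\mathbf E\|u\|_q^2\lesssim1+q^22^{-q}d/r .$$
Since $q^32^{-q}$ is bounded, Lemma A.2(c) gives a cost $\lesssim\sqrt{(q+d/r)/T}$.

For every coordinate that remains in $v$, conditionally on the past,
$$|v_i|\le2\lambda/\pi_i,\qquad\mathbf Ev_i^2=2\lambda^2/\pi_i .$$

**The cost of $v$, adaptive version.** We may assume $T\ge d/r$. Here $|v_i|\le8/(ry_i)$ and $\mathbf Ev_i^2\le8\lambda/(ry_i)$. Use Lemma A.2(d) with
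$$a=3/2,\qquad\eta=\tfrac1{24}\sqrt{\delta rd/T}.$$
Its condition holds, because $\eta|v_i|\sqrt{y_i}\le8\eta/(r\sqrt\delta)\le1/3$.

Since $\sum_i\sqrt{y_i}\le d\sqrt{2\delta}$ and $\lambda=2/(d\delta)$,
$$\mathbf ES_\psi\le\frac{12\eta\lambda}r\sum_i\sqrt{y_i}\le\frac{34\eta}{r\sqrt\delta}.$$
Also $\phi(s)\le2|s|/\sqrt\delta$ and $\|x\|_1\le d\delta$, so $\sup_{\mathcal X}\psi\le2d\sqrt\delta/\eta$. The cost is at most $50\sqrt{d/(rT)}$.

**The cost of $v$, oblivious version.** Write $\pi=\min\{1,r/d\}$. We may assume $T\ge q/\pi$. Use Lemma A.2(d) with
$$a=1,\qquad\eta=\frac{\sqrt{q\pi/T}}{6\lambda}.$$
Then $\eta|v_i|\le1/3$. Since $\|y\|_1\le4/\lambda$, we get $\mathbf ES_\psi\le12\eta\lambda/\pi$.

The inequality $\ln(1+z)\le z^{p-1}/(p-1)$ gives, for $x\in B_p$,
$$\sum_i\phi(x_i)\le\sum_i|x_i|\ln(1+|x_i|/\delta)\le(q-1)\delta^{1-p}\le2q/\lambda .$$
The cost is at most $14\sqrt{q/(\pi T)}$.

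Lemma A.1 now yields both upper bounds. ∎

## Appendix D: Proofs of the lower bounds

### D.1 A family of oracles

Fix a nonincreasing vector $g^\downarrow\ge0$, a random variable $A\in[0,1]$, and a parameter $\theta\in[-\frac12,\frac12]^d$. The oracle ignores the query and proceeds as follows.

1. Draw independent copies $A_1,\dots,A_d$ of $A$.
2. Given these, draw independent signs $\sigma_j$ with means $\theta_jA_j$.
3. Rank the $A_j$ in decreasing order, breaking ties uniformly at random, and return $g_j=-\sigma_jg^\downarrow_{\operatorname{rank}(j)}$.

The output is always a signed permutation of $g^\downarrow$. By exchangeability, it is an unbiased gradient of
$$f(x)=-\frac\mu d\langle\theta,x\rangle,\qquad\mu=\mathbf E\sum_ig_i^\downarrow A_i^\downarrow .$$

Choose $v>0$ with $\mathbf Ee^{A^2/v}\le2$, and put
$$k=\min\{d\,\mathbf EA^2,\ 2^r\,\mathbf EA^2,\ vr\}.$$

**Lemma D.1.** Fix an $r$-bit encoder, and let $P_\theta$ be the law of its message $Y$. For each $j$, let $\theta^j\in[-\frac12,\frac12]^d$ differ from $\theta$ only in coordinate $j$, and by at most $\Delta$. Then
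$$\sum_j\chi^2(P_{\theta^j}\,\|\,P_\theta)\le12\Delta^2k .$$

*Proof.* Put $\varphi_j=\sigma_jA_j/(1+\theta_j\sigma_jA_j)$. Under $\theta$, these variables are independent and centered, with $|\varphi_j|\le2A_j$.

The likelihood ratio of $(A_i,\sigma_i)_{i\le d}$ under $\theta^j$ relative to $\theta$ is $1+(\theta^j_j-\theta_j)\varphi_j$. The sum in the lemma is therefore at most $\Delta^2J$, where
$$J=\mathbf E\big\|\mathbf E[\varphi\mid Y]\big\|_2^2 .$$
We bound $J$ in three ways.

First, Jensen's inequality gives $J\le4d\,\mathbf EA^2$.

Second, Bessel's inequality gives
$$\sum_j\big(\mathbf E[\varphi_j\mathbf 1_{Y=y}]\big)^2\le4\,\mathbf EA^2\,P_\theta(y).$$
Dividing by $P_\theta(y)$ and summing over $y$ gives $J\le4\cdot2^r\,\mathbf EA^2$.

Third, a centered variable $Z$ with $\mathbf Ee^{Z^2}\le2$ satisfies $\mathbf Ee^{tZ}\le e^{t^2}$. For $|t|\le1$ this follows from $e^x\le x+e^{x^2}$, and for $|t|>1$ from $tZ\le(t^2+Z^2)/2$. Hence $\mathbf Ee^{\langle u,\varphi\rangle}\le e^{4v\|u\|_2^2}$ for every $u$. With $m_y=\mathbf E[\varphi\mid Y=y]$, Jensen's inequality gives
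$$\langle u,m_y\rangle\le4v\|u\|_2^2+\ln(1/P_\theta(y)).$$
Taking $u=m_y/(8v)$ yields $\|m_y\|_2^2\le16v\ln(1/P_\theta(y))$. The entropy of $Y$ is at most $r\ln2$, so $J\le12vr$. ∎

**Lemma D.2.** On $\mathcal X=[-a,a]^d$, every adaptive protocol has, for some $\theta$, expected error at least
$$\frac{a\mu}{34}\min\Big\{1,\sqrt{\frac d{kT}}\Big\}.$$

*Proof.* Let $\theta=\epsilon z$, where $z$ is uniform on $\{\pm1\}^d$ and $\epsilon=\min\{\frac12,\sqrt{d/(288kT)}\}$. Write $z^j$ for $z$ with coordinate $j$ flipped. Let $\mathbf P_z$ be the joint law of the seed and all messages, where the seed includes the server's own randomness.

Given the past, the encoder is fixed. The likelihood ratios of the next message under $z$ and $z^j$ lie in $[1/3,3]$, so
$$\mathrm{KL}(P_{\epsilon z}\|P_{\epsilon z^j})\le\chi^2(P_{\epsilon z}\|P_{\epsilon z^j})\le3\chi^2(P_{\epsilon z^j}\|P_{\epsilon z}).$$
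The chain rule and Lemma D.1 with $\Delta=2\epsilon$ give
$$\sum_j\mathrm{KL}(\mathbf P_z\|\mathbf P_{z^j})\le144\epsilon^2kT\le d/2 .$$
By Pinsker's inequality, the average over $j$ of $\mathrm{TV}(\mathbf P_z,\mathbf P_{z^j})$ is at most $1/2$.

Moreover, $\mathbf E[z_j\hat x_j]\le a\,\mathbf E_z\mathrm{TV}(\mathbf P_z,\mathbf P_{z^j})$. The expected error is thus
$$\frac{\mu\epsilon}d\sum_j\big(a-\mathbf E[z_j\hat x_j]\big)\ge\frac{a\mu\epsilon}2 .$$
The claim follows because $\sqrt{288}<17$. ∎

### D.2 Theorem 6.1

Fix any $p\in[1,\infty]$ and a real number $m\in[1,d]$. Let $A$ be Bernoulli with mean $1/m$, and take $v=1/\ln(m+1)$.

Put $s=\lfloor d/m\rfloor$ and $a=d^{-1/p}$. Let $g^\downarrow$ have $s$ entries equal to $s^{-1/q}$, and all others zero. Then the cube lies in $B_p$ and the gradients lie in $B_q$.

By (F3), $\mu\ge s^{1/p}/2$, so $a\mu\ge m^{-1/p}/4$. Lemma D.2 gives
$$\mathcal E_{\rm ad}\gtrsim m^{-1/p}\min\Big\{1,\sqrt{\frac1T\max\Big\{m,\ \frac{dm}{2^r},\ \frac{d\ln(m+1)}r\Big\}}\Big\}.\tag5$$
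The oracle takes finitely many values, so it can be sent exactly when $r$ is large. Hence (5), with only the first entry of the maximum, also bounds $\mathcal E_\infty$.

For $p\ge2$, three choices of $m$ prove the lower bounds.

- The choice $m=\min\{d,T\}$ gives $\min\{T^{-1/p},d^{1/2-1/p}T^{-1/2}\}$.
- The choice $m=2^{\bar p-2}$ has $m^{-1/p}\ge1/2$ and $\ln(m+1)\gtrsim\bar p$. It gives $\min\{1,\sqrt{d\bar p/(rT)}\}$.
- The choice $m=d$ gives $\sqrt{d^{2-2/p}2^{-r}/T}$ when $T\ge d^22^{-r}$. ∎

### D.3 Theorem 6.2

Taking $m=1$ in (5) gives
$$\mathcal E_{\rm ad}\gtrsim\min\Big\{1,\sqrt{\max\{1,d/r\}/T}\Big\}.\tag6$$
Put $\alpha=2^{2-\bar q}\ge1/d$ and $\beta=\ln(1/\alpha)$. If $\beta<16$, then $\bar q<26$, and (6) proves both lower bounds. So assume $\beta\ge16$, which implies $\beta\ge\bar q/2$ and $\alpha\le1/2$.

**The instance.** Take $A\equiv1$ and $g^\downarrow=d^{-1/q}(1,\dots,1)$, so that $k\le2\min\{d,r\}$. Let $\theta=\epsilon z$, where the $z_j$ are independent Bernoulli variables with mean $\alpha$, and
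$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{\beta d}{384\min\{d,r\}T}}\Big\}.$$
With $a=(\alpha d)^{-1/p}$, use the domain
$$\mathcal X=\Big\{au:\ u\in[0,1]^d,\ \sum_ju_j\le\alpha d\Big\}\subseteq B_p .$$
The objective is $f(au)=-\epsilon d^{-1/q}a\langle z,u\rangle$.

The largest feasible value of $\langle z,u\rangle$ is $\min\{\|z\|_1,\alpha d\}$. Its expectation is at least $\alpha d-\frac12\sqrt{\alpha d}\ge\alpha d/2$.

**Information in an oblivious protocol.** Fix all coordinates of $z$ except $z_j$. Let $\mathbf P_1$ and $\mathbf P_0$ be the laws of the seed and messages when $z_j=1$ and $z_j=0$. Put $L_j=\mathrm{KL}(\mathbf P_1\|\mathbf P_0)$.

Given the seed, the messages are independent and the encoders do not depend on $z$. So $L_j$ is at most the sum over rounds of the one-message $\chi^2$ divergences, averaged over the seed. This is the only place where we use obliviousness.

Apply Lemma D.1 to the coordinates with $z_j=0$, and average over $z$. Since $L_j$ does not depend on $z_j$,
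$$(1-\alpha)\sum_j\mathbf EL_j\le24\epsilon^2\min\{d,r\}T .$$
Hence $\sum_j\mathbf EL_j\le\beta d/8$.

**From information to error.** Write $\hat x=au$. The Donsker–Varadhan inequality and $u_j\in[0,1]$ give
$$\beta\,\mathbf E_1u_j\le L_j+\ln\mathbf E_0e^{\beta u_j}\le L_j+\mathbf E_0u_j/\alpha .$$
Multiply by $\alpha$, average over the other coordinates of $z$, and sum over $j$. This gives
$$\beta\,\mathbf E\langle z,u\rangle\le\frac{\alpha\beta d}8+\frac{\mathbf E\sum_ju_j}{1-\alpha}\le\frac{\alpha\beta d}8+2\alpha d\le\frac{\alpha\beta d}4 .$$
The expected error is therefore at least
$$\epsilon d^{-1/q}a\cdot\frac{\alpha d}4=\frac{\epsilon\alpha^{1/q}}4\ge\frac\epsilon8 .$$
This proves the lower bound on $\mathcal E_{\rm ob}$.

For $r=d$, an oblivious encoder can send this oracle's output exactly. Therefore $\mathcal E_{\rm ad}\ge\mathcal E_\infty\gtrsim\min\{1,\sqrt{\bar q/T}\}$. Together with (6), this proves the lower bound on $\mathcal E_{\rm ad}$. ∎

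### D.4 Theorem 6.3

Let $g\in K$ have maximal Euclidean norm. Apply Lemma D.2 in dimension one, on the line spanned by $g$, with $A\equiv1$ and $a=1$. The error is $\gtrsim\|g\|_2/\sqrt T$.

Next let $g\in K$ maximize $M(g)$, and use its sorted magnitudes as $g^\downarrow$. By symmetry, the oracle takes values in $K$. Let $A=\sqrt{B/n}$, where $B\in\{1,\dots,n\}$ satisfies $\Pr(B\ge b)=2^{1-b}$. Then
$$\mathbf Ee^{B/4}\le\sum_{b\ge1}2^{-b}e^{b/4}<2,$$
so we may take $v=4/n$.

The number of indices $i$ with $B_i\ge n-j$ is binomial, with mean at least $2^j$. By (F3),
$$\mathbf EA^\downarrow_{2^j}\ge\tfrac12\sqrt{(n-j)/n}.$$
Group the ranks into the intervals $(2^{j-1},2^j]$ and use $b_j\le3(n-j)$. This gives
$$\mu\ge\sum_j2^{j-1}\tau_j\,\mathbf EA_{2^j}^\downarrow\ge\frac{M(g)}{4\sqrt{3n}} .$$

Apply Lemma D.2 with $a=d^{-1/2}$ and $k\le4r/n$. Since $T\ge d$ and $r\ge n$, the error is
$$\gtrsim\frac{M(g)}{\sqrt{dn}}\sqrt{\frac{dn}{rT}}=\frac{M(g)}{\sqrt{rT}} .$$
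The two lower bounds together prove the theorem. ∎
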